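# THE PRICE OF SHRINKING A SMOOTHING SPLINE TOWARD A PARAMETRIC MODEL

Claude

*Autonomous unpublished manuscript*

We determine how much risk must be added to a linear smoother, at the least favorable regression curve, to make it as accurate as nonlinear least squares on a given bounded, Lipschitz parametric model. The errors are normal with known variance. The smoother satisfies growth conditions that hold for smoothing splines with a regular design, a smooth model, and a penalty of the usual order. In large samples the price is $e^{-L}$, $e^{-2L}$, $\exp(-e^{L})$, or exactly zero, according as the smoother leaves zero, one, two, or at least three directions unpenalized. Here $L$ is asymptotic to an explicit Kullback–Leibler divergence, of the order of the effective degrees of freedom. The price is thus doubly exponentially small for the cubic spline and zero for the quintic spline. With known variance, the zero price survives sub-Gaussian errors of unknown distribution and any data-driven choice of the penalty, including generalized cross validation. In large samples an explicit estimator then has strictly smaller risk than the spline at every regression curve. With probability tending to one, it equals the least squares fit at the curves of the model that stay away from the unpenalized polynomials.

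## 1. INTRODUCTION

This paper studies the cost of using a parametric model as prior information in nonparametric regression. Ideally, an estimator would be as accurate as the parametric fit when the model is right, and never less accurate than the smoothing spline when it is wrong. We ask whether both requirements can be met and, if not, how nearly.

Rodriguez Póo (1999) shrinks a smoothing spline toward a nonlinear least squares fit and relates the procedure to Stein estimation. Other combinations of parametric and nonparametric fits appear in Olkin and Spiegelman (1987) and Fan and Ullah (1999). These works protect the rate of convergence under misspecification, which is weaker than protecting the risk. For example, with a fixed positive shrinkage weight and a bounded model, the constrained spline has unbounded bias along the polynomials that the ordinary spline reproduces.

The closest finite-sample guarantees come from aggregation (Leung and Barron, 2006; Dalalyan and Salmon, 2012; Bellec, 2018; see also Peng, 2026). Give prior weight $1-\eta$ to the spline and spread the remainder over a net of the model. In units of the error variance, these inequalities bound the excess total risk by $O(\eta)$ and the risk on the model by $O(\log n+\log(1/\eta))$. Hence each gain in safety is paid for on the model, and $\eta=0$ is excluded.

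Exact dominance is classical when the benchmark is the raw data vector (James and Stein, 1961; Li and Hwang, 1984; George, 1986; Bhagwat, Strawderman, and George, 2026). A spline is a harder benchmark, because it is already a generalized Bayes rule (Wahba, 1978). By Cohen (1966), it is admissible if it leaves $d\le2$ directions unpenalized. For $d\ge3$ a Stein correction in those directions improves it, but by at most $d$ times the error variance, a vanishing fraction of its risk.

We obtain two results. The first concerns a fixed symmetric smoother, normal errors of known variance, and the growth conditions A.4 below. We find the smallest worst-case excess risk that is compatible with the risk of least squares on a bounded, Lipschitz model. This is a restricted risk problem of the type of Hodges and Lehmann (1952) and Bickel (1984). The answer is zero in large samples if $d\ge3$, and for $d\le2$ we find its exact exponent. For the cubic spline with smoothing matrix $H$, under the conditions of Corollary 5.1 and with a model containing a straight line, the price is

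$$\exp\{-\exp[(3/2+o(1))\operatorname{tr}H]\}.$$

The second result allows sub-Gaussian errors and an arbitrary data-driven penalty. If $d\ge3$ and the variance is known, the spline is strictly dominated in large samples, at every regression curve. The dominating estimator switches to least squares wherever the best spline is much worse. For regular designs this reduces the risk by a power of $n$ at the nonpolynomial curves of the model.

Several ingredients are classical. The link between risk differences and diffusions is due to Brown (1971), and the use of superharmonic functions to Stein (1981). The lower bound uses the method of Blyth (1951). The forms $e^{-2L}$ and $\exp(-e^L)$ parallel the weak coupling of Schrödinger operators in one and two dimensions (Simon, 1976). Our construction adds a prior that diffuses from the parametric model toward the prior of the spline. This confines the loss to an exponentially small amount, which the unpenalized directions then absorb.

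Section 2 describes the model and the estimator. Section 3 gives the matching bounds. Section 4 treats data-driven penalties, Section 5 applies the results to splines, and Section 6 concludes. All proofs are in the Appendixes.

## 2. STATISTICAL MODEL AND ESTIMATION PROCEDURE

We observe

$$y_i=m(x_i)+\epsilon_i\qquad(i=1,\ldots,n)\tag{1}$$

at nonrandom design points, and we identify a curve with its vector of values. Unless stated otherwise, $m$ ranges over all of $R^n$. The risk of an estimator $\check m$ is $R(\check m,m)=E\|\check m-m\|^2$, with the Euclidean norm, so the parametric rate corresponds to bounded risk.

The model is $\mathcal G=\{g(\theta):\theta\in\Theta\}$, where $g(\theta)=(g(x_1;\theta),\ldots,g(x_n;\theta))^T$. The least squares fit $\hat g$ is a measurable minimizer of $\|y-s\|$ over $s\in\mathcal G$, and $\delta_n(m)=\min_{s\in\mathcal G}\|m-s\|^2$. The letters $c$ and $C$ denote positive constants, independent of $n$ and $m$, that may change from line to line. We use the following assumptions.

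**A.1.** The $\epsilon_i$ are independent with mean zero and fixed variance $\sigma^2>0$, and $E\exp(\epsilon_i^2/C)\le2$.

**A.1N.** The $\epsilon_i$ are independent $N(0,\sigma^2)$, with $\sigma$ fixed and known.

**A.2.** $\Theta$ is a fixed compact subset of $R^p$, $|g(x;\theta)|\le C$, and $|g(x;\theta)-g(x;\theta')|\le C\|\theta-\theta'\|$.

**A.3.** $\mathcal H$ is a family of symmetric $n\times n$ matrices with eigenvalues in $[0,1]$, totally ordered in the positive semidefinite order. All of them act as the identity on a subspace $\mathcal N$ of fixed dimension $d\ge0$.

Let $P$ be the orthogonal projection on $\mathcal N$, and let $Q=I-P$. For a single smoother $H$, let $h_1,\ldots,h_{n-d}$ be its eigenvalues on $\mathcal N^\perp$. When these are less than one, define

$$k=\sum_ih_i^2,\qquad J(s)=\frac12\sum_i\{-\log(1-h_i)-h_i\}+\frac{s^T(I-H)s}{2\sigma^2},\qquad J_n=\min_{s\in\mathcal G}J(s).\tag{2}$$

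The quantity $J(s)$ is the Kullback–Leibler divergence between two laws of $Qy$ under normal errors. One is its law at $m=s$. The other is its marginal law under the normal prior whose posterior mean is $HQy$. Note that $J_n\ge k/4$.

**A.4.** $\mathcal H=\{H\}$, $\max_ih_i\le1-n^{-C}$, $k/\log n\to\infty$, and $\operatorname{tr}H+\max_{s\in\mathcal G}J(s)\le Ck$.

The results are expressed through the functions

$$\Gamma_0(L)=e^{-L},\quad\Gamma_1(L)=e^{-2L},\quad\Gamma_2(L)=\exp(-e^L),\quad\Gamma_d(L)=0\ \ (d\ge3).\tag{3}$$

The estimator is built in three steps.

*Step 1.* We define a correction $\gamma:\mathcal N\to\mathcal N$. Let $L\ge3\log n$ and $\beta=n^2e^{-L}$. For $d=0$ set $\gamma=0$. For $d=1,2$ set $\gamma=2\sigma^2\nabla\log w_d$, where

$$w_1(x)=\exp\{-\beta(1+\|x\|^2/n^2)^{1/2}\},\qquad w_2(x)=1+\beta\log\frac{e^{1/\beta}+\|x\|^2/n^2}{1+\|x\|^2/n^2}.\tag{4}$$

For $d\ge3$ we use a correction of the kind considered by James and Stein (1961),

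$$\gamma(x)=-\frac{ax}{n^2+\|x\|^2},\qquad 1/n\le a\le\sigma^2.\tag{5}$$

The choice $a=1/n$ requires no knowledge of $\sigma$.

*Step 2.* In this step and the next we assume A.1N and A.2–A.4 and rescale so that $\sigma=1$. Let $\mathcal S\subset Q\mathcal G$ be an $n^{-4}$-net of $Q\mathcal G$. By A.2 it can be chosen with at most $n^C$ points. On $\mathcal N^\perp$ put $B=I-H$ and, for $s\in\mathcal S$ and $t\ge0$,

$$s_t=e^{-tB}s,\qquad\Sigma_t=I+HB^{-1}(I-e^{-2tB}),\qquad G_t=I-\Sigma_t^{-1}.\tag{6}$$

Consider the prior under which $s$ is uniform on $\mathcal S$, $t$ is independent and exponential with rate $\kappa>0$, and $Qm$ is conditionally $N(s_t,\Sigma_t-I)$. At $t=0$ it sits on the model. As $t\to\infty$ it tends to the prior $N(0,HB^{-1})$ of the smoother.

Let $\phi_{s,t}$ be the $N(s_t,\Sigma_t)$ density. Given $x=Qy$, the posterior of $(s,t)$ is $\pi(s,t\mid x)\propto e^{-\kappa t}\phi_{s,t}(x)$, and the posterior mean of $Qm$ is

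$$b(x)=\sum_{s\in\mathcal S}\int_0^\infty b_{s,t}(x)\,\pi(s,t\mid x)\,dt,\qquad b_{s,t}(x)=s_t+G_t(x-s_t).\tag{7}$$

Put

$$\psi=b(Qy)-HQy,\qquad\bar m=Hy+\gamma(Py)+\psi\,1\{\|Py\|\le n\}.\tag{8}$$

*Step 3.* Fix a small $\tau>0$. Let $A$ be the event on which the following six conditions hold:

(a) $\|y\|\le n$;

(b) $\|P(y-\hat g)\|\le\tau\sqrt k$;

(c) $(y-\hat g)^TH(y-\hat g)\le4\operatorname{tr}H$;

(d) the set $U=\{(s,t):t\le\tau,\ \|s-Q\hat g\|\le\tau\sqrt k\}$ has posterior probability at least $1-n^{-3}$;

(e) $\|\psi\|^2\ge k/2$;

(f) $(\bar m-\hat g)^T(y-\hat g)\le k/8$.

The estimator is

$$\hat m=\hat g\,1_A+\bar m\,1_{A^c}.\tag{9}$$

The reason for the prior in Step 2 is the following finite-sample inequality.

**THEOREM 2.1.** *Let $H$ be symmetric on $\mathcal N^\perp$ with eigenvalues in $[0,1)$. Let $\mathcal S\subset\mathcal N^\perp$ be any nonempty finite set, and let $\kappa>0$. If $x\sim N(\mu,I)$ on $\mathcal N^\perp$, then for every $\mu$*

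$$E\|b(x)-\mu\|^2\le E\|Hx-\mu\|^2+2\kappa-E\|b(x)-Hx\|^2.\tag{10}$$

The cost $2\kappa$ does not depend on the model. The negative term pays for Step 3.

## 3. ASYMPTOTIC PROPERTIES

Define the worst-case excess risk of $\check m$ by

$$X(\check m)=\sigma^{-2}\sup_{m\in R^n}\{R(\check m,m)-R(Hy,m)\}.$$

The price of the prior information is

$$\Delta_n=\inf\{X(\check m):R(\check m,s)\le R(\hat g,s)+\sigma^2/n\ \text{ for all }s\in\mathcal G\}.\tag{11}$$

Our lower bound holds under a much weaker requirement on the model than the one in (11).

**THEOREM 3.1 (Lower bound).** *Assume* A.1N *and* A.2–A.4, *and fix $\rho\in(0,1)$. There is a constant $C$ such that, for all large $n$, every estimator with $R(\check m,s)\le(1-\rho)R(Hy,s)$ on $\mathcal G$ satisfies*

$$X(\check m)\ge\Gamma_d(J_n+C\sqrt{J_n}).$$

**THEOREM 3.2 (Upper bound).** *Assume* A.1N *and* A.2–A.4. *Fix $\alpha\in(0,1/3)$ and a sufficiently small $\tau>0$. Let $\hat m$ be given by* (9), *with $\kappa=e^{-(1-\alpha)J_n}$ and $L=(1-2\alpha)J_n$. For all large $n$:*

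(i) $X(\hat m)\le\Gamma_d((1-3\alpha)J_n)$;

(ii) *for every $m\in\mathcal G$, $\Pr(\hat m\ne\hat g)\le e^{-ck}$ and $R(\hat m,m)\le R(\hat g,m)+e^{-ck}$.*

The two bounds match.

**THEOREM 3.3 (The price).** *Assume* A.1N *and* A.2–A.4. *If $d\le2$, then*

$$\Delta_n=\Gamma_d((1+o(1))J_n)\tag{12}$$

*as $n$ tends to infinity. If $d\ge3$, then $\Delta_n=0$ for all large $n$, and the infimum in* (11) *is attained.*

To first order in the exponent, reducing the risk on the model by one percent costs as much as reducing it to that of least squares. The model enters the price only through the minimum of $s^T(I-H)s$. Its dimension and curvature play no role, and $\theta$ need not be identified. By Theorem 3.2(ii), $\hat m$ also inherits any limiting distribution that $\hat g$ has under the model.

## 4. THE CHOICE OF THE PENALTY PARAMETER

In practice the smoother is chosen from the data. Let $\hat H$ be any measurable selection from $\mathcal H$, such as the one given by generalized cross validation. If we do not insist on the best exponent, Step 2 can be omitted and Step 3 simplifies.

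Let $K=K_n$ satisfy $K/\log n\to\infty$ and $K/n\to0$. We allow the variance to be estimated.

**A.5.** $\hat\sigma^2$ is an estimator, and $\mathcal M_n\subset R^n$ is a set of curves on which

$$\Pr\{|\hat\sigma^2-\sigma^2|\operatorname{tr}H>\sigma^2\operatorname{tr}H^2/100\ \text{ for some }H\in\mathcal H\}\le e^{-K}.$$

If $\sigma$ is known, A.5 holds with $\hat\sigma=\sigma$ and $\mathcal M_n=R^n$. We compare the two fits through a criterion of the type of Mallows (1973),

$$T=\|y-\hat Hy\|^2+2\hat\sigma^2\operatorname{tr}\hat H-\|y-\hat g\|^2,$$

and define

$$\tilde m=\begin{cases}\hat g&\text{if }\|y\|\le n\text{ and }T\ge\frac14\left(\|\hat Hy-\hat g\|^2+\hat\sigma^2\operatorname{tr}\hat H^2\right)+K,\\ \hat Hy+\gamma(Py)&\text{otherwise.}\end{cases}\tag{13}$$

Let $r(m)=\inf_{H\in\mathcal H}R(Hy,m)$ be the risk of the best smoother in the family.

**THEOREM 4.1.** *Assume* A.1–A.3 *and* A.5. *If $d\le2$, assume also* A.1N *and take $L=c_0K$ in Step 1, with $c_0>0$ sufficiently small. The following hold for all large $n$ and all $m\in\mathcal M_n$.*

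(i) *If $d\ge3$, then*

$$R(\tilde m,m)<R(\hat Hy,m).\tag{14}$$

*If $d\le2$, then $R(\tilde m,m)<R(\hat Hy,m)+\sigma^2\Gamma_d(c_0K/2)$.*

(ii) *If $r(m)\ge10^4\{K+\delta_n(m)\}$, then $\Pr(\tilde m\ne\hat g)\le e^{-cK}$ and*

$$R(\tilde m,m)\le R(\hat g,m)+e^{-cK},\qquad\text{whereas}\qquad R(\hat Hy,m)\ge r(m)/2.$$

The sample size from which (14) holds depends neither on $m$ nor on the selection rule. Part (ii) includes misspecified models, provided that $\delta_n(m)$ is small relative to the risk of the best smoother.

## 5. APPLICATION TO SMOOTHING SPLINES

Let $0\le x_1<\cdots<x_n\le1$ and $\nu\ge1$. Let $H_\lambda y$ be the vector of fitted values of the minimizer of

$$n^{-1}\sum_i(y_i-f(x_i))^2+\lambda\int_0^1(f^{(\nu)})^2.$$

The matrices $H_\lambda$ have common eigenvectors and eigenvalues $1/(1+\lambda\omega_i)$, where $\omega_1=\cdots=\omega_\nu=0<\omega_{\nu+1}\le\cdots\le\omega_n$. Thus A.3 holds with $d=\nu$, and $\mathcal N$ consists of the polynomials of degree less than $\nu$. We call the design regular if it has the following standard properties (see Utreras, 1983, and Speckman, 1985, for designs generated by a positive density).

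**A.6.** $ci^{2\nu}\le\omega_i\le Ci^{2\nu}$ for $\nu<i\le n$. Moreover, $\omega_i/i^{2\nu}$ tends to a fixed $\omega>0$ whenever $i\to\infty$ with $i=O(n^{1/(2\nu+1)})$.

**COROLLARY 5.1.** *Assume* A.1N, A.2, *and* A.6. *Suppose that the functions $g(\cdot;\theta)$ form a bounded subset of the Sobolev space $W_2^{(\nu)}[0,1]$. Let $H=H_\lambda$, with $\lambda$ of exact order $n^{-2\nu/(2\nu+1)}$. Then Theorem 3.3 applies with $d=\nu$ and*

$$J_n=\left(\nu-\tfrac12+o(1)\right)\operatorname{tr}H+\min_{s\in\mathcal G}\frac{s^T(I-H)s}{2\sigma^2}.\tag{15}$$

The last term vanishes if the model contains a polynomial of degree less than $\nu$. In that case the prices are those of Table 1, where $\operatorname{tr}H$ is of order $n^{1/(2\nu+1)}$.

TABLE 1. The price of prior information

| Spline | $\Delta_n$ |
|---|---|
| Linear ($\nu=1$) | $\exp\{-(1+o(1))\operatorname{tr}H\}$ |
| Cubic ($\nu=2$) | $\exp\{-\exp[(3/2+o(1))\operatorname{tr}H]\}$ |
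| Quintic and higher ($\nu\ge3$) | $0$ for all large $n$ |

**COROLLARY 5.2.** *Assume* A.1, A.2, *and* A.6, *with $\nu\ge3$. Let $\hat\lambda\in[0,\infty]$ be chosen by any rule. Let $\tilde m$ be given by* (13), *with $K=(\log n)^2$ and $a=1/n$. Consider either of two cases:*

(a) *$\sigma$ is known and $\mathcal M_n=R^n$;*

(b) *$\hat\sigma^2=\sum_i(y_{i+1}-y_i)^2/\{2(n-1)\}$, the estimator of Rice* (1984), *and $\mathcal M_n=\{m:\sum_i(m(x_{i+1})-m(x_i))^2\le c_1n\}$, with $c_1$ sufficiently small.*

*For all large $n$, $\tilde m$ has strictly smaller risk than $H_{\hat\lambda}y$ at every $m\in\mathcal M_n$. Moreover, for any $c_2>0$, uniformly over $m\in\mathcal G\cap\mathcal M_n$ with $\|Qm\|^2\ge c_2n$,*

$$\Pr(\tilde m=\hat g)\to1,\qquad R(\tilde m,m)\le R(\hat g,m)+o(1),\qquad R(H_{\hat\lambda}y,m)\ge cn^{1/(4\nu+1)}.$$

The set in (b) contains every absolutely continuous curve with $\int(m')^2\le c_1n$. The risk of $\hat g$ on the model is $O(\log n)$ under A.1 and A.2 alone, by Lemma 1 below.

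## 6. CONCLUSION

Under the conditions above, a spline that leaves at least three directions unpenalized can use a parametric model at no cost in risk. The cubic spline with a fixed penalty cannot, but its admissibility rests on a doubly exponentially small margin.

Some limitations should be kept in mind. Away from the model the guaranteed gain is very small, so the content of (14) there is that nothing is lost. The sample sizes required by the proofs are not explicit. The exact exponent is established only for a fixed smoother and normal errors. It would be of interest to find the exact price for the cubic spline tuned by generalized cross validation, and to treat errors with only finitely many moments.

## APPENDIX A: PROOF OF THEOREM 2.1

Write $\nabla^2$ for the Laplacian. From (6), $ds_t/dt=-Bs_t$, $d\Sigma_t/dt=2I-2B\Sigma_t$, and $\Sigma_0=I$. Therefore $\phi_{s,t}$ is the density at time $t$ of the Ornstein–Uhlenbeck process $dZ=-BZ\,dt+\sqrt2\,dW$ started from $N(s,I)$. It satisfies

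$$\partial_t\phi_{s,t}=\nabla^2\phi_{s,t}+\operatorname{div}(\phi_{s,t}Bx).\tag{A.1}$$

Let

$$q=|\mathcal S|^{-1}\sum_s\int_0^\infty\kappa e^{-\kappa t}\phi_{s,t}\,dt,\qquad q_0=|\mathcal S|^{-1}\sum_s\phi_{s,0}.$$

The means $s_t$ are bounded and $I\preceq\Sigma_t\preceq B^{-1}$, so we may differentiate under the integral. This gives $b=x+\nabla\log q$, and hence $\psi=b-Hx=Bx+\nabla\log q$. Integrating (A.1) by parts in $t$, we get

$$\operatorname{div}(q\psi)=\nabla^2q+\operatorname{div}(qBx)=\kappa(q-q_0)\le\kappa q.$$

Division by $q$ yields

$$\operatorname{div}\psi+\|\psi\|^2-\psi^TBx\le\kappa.\tag{A.2}$$

By (7), $\psi$ and its first derivatives grow at most polynomially. Stein's identity $E\psi^T(x-\mu)=E\operatorname{div}\psi$ therefore applies, and

$$E\|b-\mu\|^2-E\|Hx-\mu\|^2=E\{\|\psi\|^2+2\operatorname{div}\psi-2\psi^TBx\}\le2\kappa-E\|\psi\|^2.\qquad\blacksquare$$

## APPENDIX B: PROOF OF THEOREM 3.1

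Take $\sigma=1$. By Jensen's inequality we may assume that $\check m$ is nonrandomized. We may also assume that $X=X(\check m)$ is finite. Write $\phi$ for a standard normal density and $\phi_\infty$ for the $N(0,B^{-1})$ density on $\mathcal N^\perp$.

Let $s$ minimize $J$ on $\mathcal G$, and put $r=R(Hy,s)\ge k$. Under $m=s$, the loss $\|Hy-s\|^2$ has variance $2\operatorname{tr}H^4+4\|H(I-H)s\|^2\le4r$. It therefore exceeds $(1-\rho/4)r$ with probability tending to one. By Markov's inequality, $\|\check m-s\|^2\le(1-\rho/2)r$ with probability at least $\rho/2$. Hence, for large $n$,

$$\Pr\nolimits_s(\|\check m-Hy\|\ge1)\ge\rho/3.\tag{B.1}$$

Let $u:\mathcal N\to[0,1]$ be Lipschitz, compactly supported, and equal to one on the unit ball around $Ps$. Give $Pm$ the unnormalized prior density $u^2$ and, independently, give $Qm$ the law $N(0,HB^{-1})$. For $d=0$ read $\int u^2=1$ and $\nabla u=0$.

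The marginal density of $y$ is $M(y)=f(Py)\phi_\infty(Qy)$, where $f=u^2*\phi$. The posterior mean is $Hy+\zeta$, where $\zeta=(\nabla f/f)(Py)$. Integrating the excess risk against the prior, we obtain

$$\int\{\|\check m-Hy-\zeta\|^2-\|\zeta\|^2\}M\le X\int u^2.$$

By the Cauchy–Schwarz inequality, $\|\nabla f\|^2\le4f\,(\|\nabla u\|^2*\phi)$, so $\int\|\zeta\|^2M\le4\int\|\nabla u\|^2$. It follows that

$$\frac12\int\|\check m-Hy\|^2M\le X\int u^2+8\int\|\nabla u\|^2.\tag{B.2}$$

We now bound the left side from below. By the symmetry of the unit ball,

$$f(v)\ge\phi(v-Ps)\int_{\|z\|\le1}e^{-\|z\|^2/2}dz.$$

Thus $M(y)\ge ce^{-Y}\phi(y-s)$, where $Y=\log\{\phi(Q(y-s))/\phi_\infty(Qy)\}$. Under $m=s$, the variable $Y$ has mean $J_n$ and variance $k/2+\|(I-H)s\|^2\le2J_n$. So $Y\le J_n+C\sqrt{J_n}$ with probability at least $1-\rho/6$. Together with (B.1) and (B.2), this gives

$$X\int u^2+8\int\|\nabla u\|^2\ge\eta,\qquad\eta=c\exp(-J_n-C\sqrt{J_n}).\tag{B.3}$$

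If $d=0$, then $X\ge\eta$.

If $d=1$, let $u$ decrease linearly from one to zero over a distance $\ell=32/\eta$. Then $\int(u')^2=2/\ell$ and $\int u^2\le2(1+\ell)$, so $X\ge c\eta^2$.

If $d=2$, let $u(v)=\min\{1,(1-\log\|v-Ps\|/\log\ell)_+\}$, with $\log\ell=32\pi/\eta$. Then $\int\|\nabla u\|^2=2\pi/\log\ell$ and $\int u^2\le\pi\ell^2$, so $X\ge(\eta/2\pi)e^{-64\pi/\eta}$.

If $d\ge3$, dilating $u$ makes $\int\|\nabla u\|^2/\int u^2$ arbitrarily small, so $X\ge0$.

In each case the theorem follows after enlarging $C$. $\blacksquare$

## APPENDIX C: PROOF OF THEOREMS 3.2 AND 3.3

Under A.1, for a fixed matrix $F$, a fixed vector $v$, and $u>0$,

$$\begin{aligned}\Pr(|\epsilon^TF\epsilon-\sigma^2\operatorname{tr}F|>u)&\le2\exp\left\{-c\min\left(\frac{u^2}{\operatorname{tr}F^TF},\frac u{\|F\|_{op}}\right)\right\},\\ \Pr(|\epsilon^Tv|>u)&\le2\exp(-cu^2/\|v\|^2).\end{aligned}\tag{C.1}$$

The first bound is the Hanson–Wright inequality (Rudelson and Vershynin, 2013). The second is the usual sub-Gaussian bound. Since $E\exp(\|\epsilon\|^2/C)\le2^n$, we also have, for large $n$,

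$$\Pr(\|\epsilon\|\ge u)\le e^{-cu^2}\qquad(u\ge n/2).\tag{C.2}$$

By A.2, $\|s\|\le C\sqrt n$ on $\mathcal G$. Put $V(m)=(1+\|m\|^2/n^2)^{-2}$. We need four lemmas, each stated for large $n$.

**LEMMA 1.** *Assume* A.1–A.3, *and let $\|m\|\le2n$ and $1\le K\le n$. There is an event $\mathcal E$ with $\Pr(\mathcal E^c)\le n^Ce^{-cK}$ on which $\|\epsilon\|\le n/2$ and, for all $H\in\mathcal H$ and $s,s'\in\mathcal G$,*

$$|\epsilon^TH^j\epsilon-\sigma^2\operatorname{tr}H^j|\le(\sigma^2\operatorname{tr}H^2+K)/100\qquad(j=1,2),\tag{C.3}$$

$$|\epsilon^Tv|\le(\|v\|^2+K)/100\qquad\text{for }v\in\{Hm-s,\ H(Hm-m),\ s-s'\}.\tag{C.4}$$

*On $\mathcal E$ we have $\|\hat g-m\|^2\le2\delta_n(m)+K$. In particular, $\sup_{s\in\mathcal G}R(\hat g,s)=O(\log n)$.*

**Proof.** Two members of $\mathcal H$ whose traces differ by at most $n^{-4}$ differ by a semidefinite matrix of nuclear norm at most $n^{-4}$. So $\mathcal H$ has an $n^{-4}$-net of at most $n^5+1$ points in that norm. Likewise, $\mathcal G$ has an $n^{-4}$-net of at most $n^C$ points.

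At each net point, (C.1) shows that (C.3) and (C.4) hold with 200 in place of 100, except with probability $Ce^{-cK}$. When $\|\epsilon\|\le n/2$, moving to the nearest net point changes both sides by $O(n^{-2})$. A union bound and (C.2) prove the first claim.

Let $s_0\in\mathcal G$ be nearest to $m$. From $\|y-\hat g\|\le\|y-s_0\|$ and (C.4),

$$\|\hat g-m\|^2\le\delta_n+2\epsilon^T(\hat g-s_0)\le\delta_n+(2\|\hat g-m\|^2+2\delta_n+K)/50.$$

This gives the second claim. For the last, take $K$ to be a large multiple of $\log n$ and use $\|\hat g-s\|^2\le Cn$. $\blacksquare$

**LEMMA 2.** *Assume* A.1 *and* A.2. *Let $\bar m$ be any estimator, $A\subset\{\|y\|\le n\}$ any event, and $Z\ge0$ any random variable. Let $p_n\ge0$ and, if $\|m\|\le2n$, suppose that*

$$\Pr(A\cap\{\|\hat g-m\|^2>\|\bar m-m\|^2+Z\})\le p_n.$$

*Then*

$$R(\hat g1_A+\bar m1_{A^c},m)\le R(\bar m,m)+E(Z1_A)+(225n^2p_n+e^{-cn^2})V(m).$$

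**Proof.** If $\|m\|\le2n$, then $\|\hat g-m\|^2\le9n^2$ and $V(m)\ge1/25$, and the bound follows. If $\|m\|>2n$, then $A$ implies $\|\epsilon\|\ge\|m\|/2$, and $\|\hat g-m\|^2\le4\|m\|^2$. By (C.2), the risk then increases by at most $4\|m\|^2e^{-c\|m\|^2}\le e^{-c'n^2}V(m)$. $\blacksquare$

**LEMMA 3.** *Assume* A.1, *and also* A.1N *if $d\le2$. Let $L\ge3\log n$, and put $\Lambda(m)=E\|P\epsilon+\gamma(Py)\|^2-E\|P\epsilon\|^2$. Then $\|\gamma\|\le C/n$ and, for every $m$,*

$$\Lambda(m)\le\sigma^2\Gamma_d(L-2\log n)-ce^{-L}\{V(m)+\Pr(\|Py\|\le n)\}.\tag{C.5}$$

**Proof.** The bound on $\gamma$ follows from (4) and (5). The case $d=0$ of (C.5) is immediate.

For $d=1,2$, Stein's identity gives $\Lambda(m)=4\sigma^4E(\nabla^2w_d/w_d)(Py)$. Differentiating (4), and using $1\le w_2\le2$, we find

$$n^2\frac{\nabla^2w_1}{w_1}\le\beta^2-\beta V,\qquad n^2\frac{\nabla^2w_2}{w_2}\le4\beta e^{-1/\beta}-2\beta V.$$

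The second bound uses the identity $\nabla^2\log(v+\|z\|^2)=4v/(v+\|z\|^2)^2$ in the plane. Clearly $EV(Py)\ge\Pr(\|Py\|\le n)/4$. By Jensen's inequality,

$$EV(Py)\ge\{1+(\|Pm\|^2+d\sigma^2)/n^2\}^{-2}\ge V(m)/4.$$

Since $\beta=n^2e^{-L}$, (C.5) follows.

For $d\ge3$, put $x=Pm$, $z=P\epsilon$, $D^2=n^2+\|x\|^2$, and $f(v)=v/(n^2+\|v\|^2)$. Then $Ez=0$, $Ezz^T=\sigma^2P$, and $E\|z\|^4\le C$. Also,

$$\|f(x)\|\le1/D,\qquad\|\nabla f(x)\|\le C/D^2,\qquad\operatorname{div}f(x)\ge(d-2)/D^2.$$

We claim that

$$\|f(x+z)-f(x)-\nabla f(x)z\|\le C\|z\|^2/(nD^2).$$

For $\|z\|\le D/2$ this follows from Taylor's theorem, because the second derivatives of $f$ are $O(D^{-3})$ on that ball. For $\|z\|>D/2$ it follows from $\|f\|\le1/(2n)$ and the bound on $\nabla f(x)$. Consequently,

$$Ez^Tf(x+z)\ge\frac{\sigma^2-C/n}{D^2},\qquad E\|f(x+z)\|^2\le\frac{1+C/n}{D^2}.$$

Since $\gamma=-af$ and $1/n\le a\le\sigma^2$,

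$$\Lambda(m)\le-\frac{a\sigma^2}{2D^2}\le-cn^{-3}\frac{n^2}{D^2}.$$

Finally, $e^{-L}\le n^{-3}$ and $V(m)\le n^2/D^2$, while Chebyshev's inequality gives $\Pr(\|Py\|\le n)\le Cn^2/D^2$. $\blacksquare$

For the rest of this Appendix the assumptions of Theorem 3.2 are in force and $\sigma=1$. By A.4, $J_n\le Ck\le Cn$, and

$$\|Bs\|^2\le s^TBs\le Ck\qquad(s\in Q\mathcal G).\tag{C.6}$$

We also use the inequality of Anderson (1955): translating a centered normal vector cannot increase its probability of lying in a symmetric convex set.

**LEMMA 4.** *Let $m\in\mathcal G$. With probability at least $1-e^{-ck}$, the set*

$$U_0=\{(s,t):t\le\tau,\ \|s-Qm\|\le\tau\sqrt k/2\}$$

*has posterior probability at least $1-n^{-3}$.*

**Proof.** We follow the testing argument of Schwartz (1965). Put $\mu=Qm$, $x=Qy$, and $z=x-\mu$. By (C.6) we can fix $t_1\in(0,\min(\tau,1/2)]$ such that $t_1\|Bs\|\le\tau\sqrt k/4$ on $\mathcal S$. Let $\zeta=\min(t_1/2,\alpha/12)$. Define $\mathcal T$ as the set of $x$ such that

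$$z^THz\le\sum_ih_i+\zeta k,\qquad z^TB\mu\ge-\zeta k,$$

and $z^T(s-\mu)\le\|s-\mu\|^2/4$ for all $s\in\mathcal S$ with $\|s-\mu\|>\tau\sqrt k/2$. By (C.1) and (C.6), $\Pr(x\notin\mathcal T)\le e^{-ck}$. We bound $\int_{\mathcal T}\phi_{s,t}$ in three regions, which together cover $U_0^c$.

*Region 1: $t\le t_1$ and $\|s-\mu\|>\tau\sqrt k/2$.* Under $\phi_{s,t}$, the component of $z$ along $s-\mu$ has variance at most 2. Its mean is at least $\|s-\mu\|-t_1\|Bs\|\ge\|s-\mu\|/2$. Hence $\int_{\mathcal T}\phi_{s,t}\le e^{-\tau^2k/256}$.

*Region 2: $t_1\le t\le t_2$, where $t_2=n^2/(1-\max_ih_i)\le n^C$.* Here $\Sigma_t\succeq I+t_1H$, because $(1-e^{-2t_1v})/v\ge1-e^{-2t_1}\ge t_1$ for $v\in(0,1]$. Let the $\xi_i$ be independent standard normal variables. Anderson's inequality and (C.1) give

$$\int_{\mathcal T}\phi_{s,t}\le\Pr\Big\{\sum_i(h_i+t_1h_i^2)\xi_i^2\le\sum_ih_i+t_1k/2\Big\}\le e^{-ck}.$$

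*Region 3: $t\ge t_2$.* On $\mathcal T$,

$$\log\frac{\phi_\infty(x)}{\phi(z)}=-J(m)+\frac12\Big(z^THz-\sum_ih_i\Big)-z^TB\mu\le-J_n+\frac32\zeta k.$$

Therefore $\int_{\mathcal T}\phi_\infty\le e^{-J_n+\alpha k/8}$. We have $B\Sigma_t=I-He^{-2tB}$ and $\|e^{-tB}\|_{op}\le e^{-n^2}$. So the Kullback–Leibler divergence of $\phi_{s,t}$ from $\phi_\infty$ is at most $Cne^{-2n^2}$. By Pinsker's inequality, $\int_{\mathcal T}\phi_{s,t}\le2e^{-J_n+\alpha k/8}$.

Now let

$$N=\sum_s\int_0^\infty1\{(s,t)\notin U_0\}\,e^{-\kappa t}\frac{\phi_{s,t}(x)}{\phi(z)}\,dt.$$

Since $\kappa=e^{-(1-\alpha)J_n}$, $J_n\ge k/4$, and $k/\log n\to\infty$, the three bounds give

$$E(N1_{\mathcal T})\le|\mathcal S|\left(t_2e^{-ck}+2\kappa^{-1}e^{-J_n+\alpha k/8}\right)\le e^{-c'k}.$$

By Markov's inequality, $N\le n^{-7}/2$ with probability at least $1-e^{-ck}$.

It remains to bound the normalizing constant. Take $s\in\mathcal S$ within $n^{-4}$ of $\mu$, and let $t\le n^{-4}$. Then $\|s_t-\mu\|=O(n^{-7/2})$ and $I\preceq\Sigma_t\preceq(1+2n^{-4})I$. Hence $e^{-\kappa t}\phi_{s,t}(x)/\phi(z)\ge1/2$ whenever $\|z\|\le n$. On that event the sum defining $N$, taken without the indicator, is at least $n^{-4}/2$. The lemma follows from (C.2). $\blacksquare$

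**Proof of Theorem 3.2.** Let $\mathcal F$ be the event on which $\|\epsilon\|\le n/2$, $\epsilon^TH\epsilon\le C_1k$, and

$$|\epsilon^T(s_t-Qs')|\le C_1\sqrt k\,\|s_t-Qs'\|+1\qquad(s\in\mathcal S,\ t\in[0,1],\ s'\in\mathcal G).$$

Apply (C.1) on $n^{-4}$-nets in $t$ and $s'$, and use (C.2) and $J_n\le Ck$. This shows that $\Pr(\mathcal F^c)\le e^{-J_n}$ for a constant $C_1$ that does not depend on $\tau$.

Put $e=\bar m-\hat g$ and take $\tau\le1$. We claim that $\mathcal F$ and conditions (a)–(d) imply

$$\|e\|\le C_2\tau\sqrt k,\qquad|\epsilon^Te|\le C_2\tau k,\tag{C.7}$$

for large $n$, with $C_2$ independent of $\tau$.

For $(s,t)\in U$, (C.6) gives $\|s_t-Q\hat g\|\le C\tau\sqrt k$. Condition (c) then gives $\|H^{1/2}v\|\le C\sqrt k$ for $v=Qy-s_t$. The matrix $G_t$ commutes with $H$ and satisfies $0\preceq G_t\preceq2tH$. Therefore

$$\|G_tv\|\le2\tau\|H^{1/2}v\|,\qquad|\epsilon^TG_tv|\le2\tau\|H^{1/2}\epsilon\|\,\|H^{1/2}v\|.$$

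So $b_{s,t}-Q\hat g$ satisfies bounds of the form (C.7) on $U$. Outside $U$ its norm is at most $Cn$, and the posterior weight is at most $n^{-3}$. Averaging gives bounds of the form (C.7) for $Qe=b(Qy)-Q\hat g$. Finally, $\|Pe\|\le\tau\sqrt k+C/n$ by (b), and $\|P\epsilon\|^2\le\epsilon^TH\epsilon\le C_1k$. This proves (C.7).

From now on fix $\tau$ with $(C_2+1)\tau\le1/16$.

*Part (i).* For any $m$, on $A\cap\mathcal F$, conditions (e) and (f) and (C.7) give

$$\|\hat g-m\|^2-\|\bar m-m\|^2\le2e^T(y-\hat g)-2e^T\epsilon\le\frac k4+\frac k8\le\|\psi\|^2.$$

Lemma 2 therefore applies with $Z=\|\psi\|^2$ and $p_n=e^{-J_n}$.

Because $Py$ and $Qy$ are independent, Theorem 2.1 gives

$$R(\bar m,m)-R(Hy,m)\le\Lambda(m)+2\kappa\Pr(\|Py\|\le n)-E(\|\psi\|^21\{\|Py\|\le n\}).$$

Since $A\subset\{\|Py\|\le n\}$, the last term cancels $E(Z1_A)$. Hence

$$R(\hat m,m)-R(Hy,m)\le\Lambda(m)+2\kappa\Pr(\|Py\|\le n)+Cn^2e^{-J_n}V(m).$$

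Both $\kappa$ and $n^2e^{-J_n}$ are $o(e^{-L})$. By Lemma 3, the right side is at most $\Gamma_d(L-2\log n)\le\Gamma_d((1-3\alpha)J_n)$.

*Part (ii).* Let $m\in\mathcal G$. With probability at least $1-e^{-ck}$, the event $\mathcal F$ and the conclusion of Lemma 4 hold, together with

$$\|\hat g-m\|\le\tfrac12\tau\sqrt k,\qquad\|P\epsilon\|\le\tfrac12\tau\sqrt k,\qquad\epsilon^TH\epsilon\le2\operatorname{tr}H,\qquad\|Q(Hy-m)\|^2\ge\tfrac34k.$$

The first bound is Lemma 1 with $K=\tau^2k/4$. The next two follow from (C.1). The last follows from Anderson's inequality and (C.1).

These facts imply (a)–(d), and hence (C.7). Since $\psi=Qe+Q(\hat g-m)-Q(Hy-m)$,

$$\|\psi\|\ge(\sqrt3/2-1/16)\sqrt k\ge\sqrt{k/2},$$

which is (e). Also,

$$e^T(y-\hat g)=e^T\epsilon+e^T(m-\hat g)\le2C_2\tau k\le k/8,$$

which is (f). Thus $\Pr(A^c)\le e^{-ck}$.

By (7), $\|\bar m\|\le C(\sqrt n+\|y\|)$, so $E\|\bar m-m\|^4\le Cn^2$. The Cauchy–Schwarz inequality gives $R(\hat m,m)\le R(\hat g,m)+Cne^{-ck/2}$. Since $k/\log n\to\infty$, part (ii) follows. $\blacksquare$

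**Proof of Theorem 3.3.** By Lemma 1, an estimator that is feasible in (11) has risk $O(\log n)$ on $\mathcal G$, whereas $R(Hy,s)\ge k$. So Theorem 3.1 applies to it with $\rho=1/2$. By Theorem 3.2(ii), $\hat m$ is feasible for large $n$. Theorem 3.2(i), in which $\alpha$ is arbitrary, completes the proof. $\blacksquare$

## APPENDIX D: PROOF OF THEOREM 4.1

Here let $\bar m=\hat Hy+\gamma(Py)$, and let $A$ be the event in the first line of (13). Since $P\hat H=P$,

$$\|\bar m-m\|^2-\|\hat Hy-m\|^2=2\gamma(Py)^TP\epsilon+\|\gamma(Py)\|^2.\tag{D.1}$$

Thus $R(\bar m,m)=R(\hat Hy,m)+\Lambda(m)$. Put

$$D=\|\hat Hy-m\|^2-\|\hat g-m\|^2,\qquad W=\|\hat Hy-\hat g\|^2+\sigma^2\operatorname{tr}\hat H^2.$$

Expanding the squares in $T$, we find

$$D-T=2(\epsilon^T\hat H\epsilon-\sigma^2\operatorname{tr}\hat H)+2\epsilon^T(\hat Hm-\hat g)+2(\sigma^2-\hat\sigma^2)\operatorname{tr}\hat H.\tag{D.2}$$

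Suppose that $\|m\|\le2n$. Let $\mathcal E'$ be the event $\mathcal E$ of Lemma 1 with the event in A.5 removed. Its complement has probability at most $e^{-cK}$. On $\mathcal E'$, (C.3) gives

$$\|\hat Hm-\hat g\|^2\le2\|\hat Hy-\hat g\|^2+2\|\hat H\epsilon\|^2\le4W+2K.$$

By (D.2), (C.3), (C.4), and A.5,

$$|D-T|\le0.12(W+K)\qquad\text{on }\mathcal E'.\tag{D.3}$$

On the same event, the threshold for $T$ in (13) lies between $0.99W/4+K$ and $1.01W/4+K$.

*Part (i).* On $A\cap\mathcal E'$, (D.3) gives $D\ge K/2$. The right side of (D.1) is at least $-C$ there, because $\|\gamma\|\le C/n$ and $\|\epsilon\|\le n/2$. Hence $\|\hat g-m\|^2\le\|\bar m-m\|^2$ on $A\cap\mathcal E'$ for large $n$.

Lemma 2 with $Z=0$ now gives, for some $c_*>0$ and all $m\in\mathcal M_n$,

$$R(\tilde m,m)\le R(\hat Hy,m)+\Lambda(m)+e^{-c_*K}V(m).$$

Apply Lemma 3 with $L=c_0K$ and $c_0<c_*$. For $d\ge3$ the estimator does not depend on $L$, so this choice is free. The negative term in (C.5) strictly exceeds $e^{-c_*K}V(m)$ in absolute value. Since $L-2\log n\ge c_0K/2$, part (i) follows.

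*Part (ii).* We have $r(m)\le\|m\|^2+n\sigma^2$ and $\|m\|\le C\sqrt n+\delta_n(m)^{1/2}$. The hypothesis therefore implies $\|m\|\le C\sqrt n$, so $\|y\|\le n$ on $\mathcal E'$.

Put $\hat r=\|\hat Hm-m\|^2+\sigma^2\operatorname{tr}\hat H^2$. Then $\hat r\ge r(m)\ge10^4(K+\delta_n)$. On $\mathcal E'$, Lemma 1 gives

$$0.97\hat r\le\|\hat Hy-m\|^2\le1.03\hat r,\qquad\|\hat g-m\|^2\le2\cdot10^{-4}\hat r.$$

Thus $D\ge0.96\hat r$ and $W\le2.1\hat r$. By (D.3), $T\ge0.7\hat r$, while the threshold is at most $0.54\hat r$. So $\mathcal E'\subset A$, and $\Pr(\tilde m\ne\hat g)\le e^{-cK}$.

Since $E\|\bar m-m\|^4\le Cn^2$, the bound on $R(\tilde m,m)$ follows from the Cauchy–Schwarz inequality. Finally, $R(\hat Hy,m)\ge0.97\,r(m)\Pr(\mathcal E')\ge r(m)/2$. $\blacksquare$

## APPENDIX E: PROOF OF COROLLARIES 5.1 AND 5.2

**Corollary 5.1.** Put $\ell=(\lambda\omega)^{-1/(2\nu)}$, which has exact order $n^{1/(2\nu+1)}$. By A.6 and dominated convergence,

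$$\frac{\operatorname{tr}H^j}{\ell}\to\int_0^\infty\frac{du}{(1+u^{2\nu})^j}\quad(j=1,2),\qquad-\frac1\ell\sum_i\log(1-h_i)\to\int_0^\infty\log(1+u^{-2\nu})\,du.$$

Integration by parts shows that the last integral equals $2\nu\int_0^\infty(1+u^{2\nu})^{-1}du$. This proves (15).

To verify A.4, note that $1-h_i\ge c\lambda$. Also, for $s=g(\theta)$,

$$s^T(I-H)s=\min_f\Big\{\sum_i(s_i-f(x_i))^2+n\lambda\int(f^{(\nu)})^2\Big\}\le Cn\lambda\le C\ell,$$

as is seen by taking $f=g(\cdot;\theta)$. Since $k$ and $\operatorname{tr}H$ have exact order $\ell$, A.4 holds. $\blacksquare$

**Corollary 5.2.** By A.6, both $\operatorname{tr}H_\lambda$ and $\operatorname{tr}H_\lambda^2$ have exact order $\min(n,1+\lambda^{-1/(2\nu)})$, uniformly in $\lambda$. Their ratio is therefore bounded.

In case (b), let $\hat\sigma_0$ be the statistic $\hat\sigma$ computed from $\epsilon$ in place of $y$. By (C.1), $\hat\sigma_0$ lies within any fixed distance of $\sigma$ with probability at least $1-e^{-cn}$. By the triangle inequality, $|\hat\sigma-\hat\sigma_0|\le\sqrt{c_1}$ on $\mathcal M_n$. So A.5 holds when $c_1$ is small. In case (a) it holds trivially. Theorem 4.1(i) gives the first claim.

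If $\|Qm\|^2\ge c_2n$, then for every $\lambda$

$$R(H_\lambda y,m)\ge cn\min(1,\lambda^2)+c\min(n,\lambda^{-1/(2\nu)})\ge c'n^{1/(4\nu+1)}.$$

For $m\in\mathcal G$ we have $\delta_n(m)=0$, and $K=(\log n)^2$. Theorem 4.1(ii) therefore applies and gives the remaining claims. $\blacksquare$
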